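# A TRUST-REGION SQP METHOD WITH A DIMENSION-FREE ITERATION BOUND FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust-region SQP method is proposed for mathematical programs with linear complementarity constraints (MPLCCs). Each subproblem minimizes a quadratic over an ellipsoid. Suppose that a feasible point is available, that the objective can decrease from it by at most \(\Delta\) along the iterates, and that the Hessian is \(L\)-Lipschitz. After \(O(\sqrt L\Delta\epsilon^{-3/2}+\Delta/(\epsilon\tau))\) subproblems, plus a logarithmic number, the method returns an approximate second-order M-stationary point with residual \(\epsilon\) that violates no constraint by more than \(\tau\). The constants are absolute, and no constraint qualification is needed. The first term is optimal. The second is optimal for methods that move between overlapping branches, and no algorithm can lower its exponent unless general local search can be accelerated polynomially. When the tolerances are driven to zero, all accumulation points of the outputs are M-stationary and satisfy the weak second-order necessary condition. They are strongly stationary under the Guignard condition.

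*Mathematics Subject Classification.* Primary: 90C30, 90C33; Secondary: 90C60, 65K05.

*Key words and phrases.* Linear complementarity constraints, trust-region method, M-stationarity, worst-case complexity.

## 1. Introduction.

This paper is concerned with the MPLCC

\[
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & Cx+Dy\le r,\qquad Ax+By=b,\\
& Nx+My-w=q,\qquad 0\le w\perp y\ge0 .
\end{aligned}\tag{P}
\]

Here \(x\in\mathbb R^n\), \(y,w\in\mathbb R^m\), \(r\in\mathbb R^l\), and \(f\) is of class \(C^2\). The matrices are arbitrary.

Building on Liu, Perakis and Sun [17], Hao and Liu [8] applied a trust-region filter-SQP method to the relaxation \(y_iw_i\le\tau\). For bounded trial points and Hessian approximations, their Theorem 3.9 lists four outcomes: a KKT point of the relaxation, a strongly stationary limit under MPEC-MFCQ, a singular limit, and an infeasible stationary limit. The singular outcome carries no optimality information, and there is no bound on the work. Moreover, MPEC-MFCQ does not ensure that a strongly stationary point exists (Example 1 below).

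Stronger asymptotic results are known. B-stationary limits were obtained by Fukushima and Tseng [6] under a uniform linear independence condition, which Zhang, Liu and Wang [28] dispense with. Nurkanović and Leyffer [19] reach B-stationarity under MPEC-MFCQ through subproblems with complementarity constraints, and Hu et al. [10] reach it for quadratic objectives by sampling branches. M-stationary limits are obtained in [1, 12]. These results do not bound the work polynomially.

As to worst-case bounds, Cartis, Gould and Toint [3] need only \(O(\epsilon^{-3/2})\) evaluations over general feasible sets. For (P), however, their subproblems are themselves MPLCCs. Wang et al. [24, 25] give bounds for approximate C- and M-stationarity in nonlinear problems. They use smoothed quadratic penalties, whose curvature grows with the penalty parameter.

In this paper we attain the unconstrained order \(\epsilon^{-3/2}\) for (P) with tractable subproblems, which to our knowledge has not been done before. Assume a feasible start, a decrease of \(f\) bounded by \(\Delta\), and exact \(L\)-Lipschitz Hessians. Theorem 3.4 shows that

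\[
\max\Big\{\frac{222\sqrt L\,\Delta}{\epsilon^{3/2}},\ \frac{320\,\Delta}{\epsilon\tau}\Big\}\tag{1}
\]

classical trust-region subproblems, plus a logarithmic number, yield an approximate second-order M-stationary point. This point is a strict local minimizer of a nearby MPLCC. The bound involves no dimension, multiplier bound or Hoffman constant. For \(\tau\ge\sqrt{\epsilon/L}\), the constraints cost only a constant factor in the number of subproblems. Section 4 shows in what sense both terms are necessary.

Theorem 3.7 is the resulting counterpart of [8, Theorem 3.9], for a different algorithm and under weaker assumptions. It adds the iteration bound, replaces singular limits by M-stationary ones, and confines the infeasible outcome to an initial phase. The bound does not cover that phase, and it concerns M-stationarity rather than B-stationarity. We count exactly solved subproblems and report no numerical experiments.

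Several ingredients are borrowed. The relaxation \(\min\{y_i,w_i\}\le\tau\) is due to Kanzow and Schwartz [14]; see also [16]. Majorizing the minimum by its smaller argument is the difference-of-convex step of [11]. Shifted barriers were studied by Polyak [21]. The affine-scaling analysis follows Ye [27] and [7, 9]. The new point is a barrier that vanishes on the feasible set and produces multipliers with exactly the M-stationary sign pattern, whatever their size. For the usual relaxation methods this pattern is lost under inexact solution [15].

With \(s=r-Cx-Dy\), write \(z=(x,y,w,s)\in\mathbb R^{\bar n}\) and regard \(f\) as a function of \(z\). The equations of (P) and the definition of \(s\) describe an affine set \(\mathcal A\). Its parallel subspace is \(\mathcal N\), and \(\Pi\) is the orthogonal projector onto \(\mathcal N\). Norms are Euclidean.

The set \(\mathcal I\) indexes the components of \(y,w,s\). The indices \(i,i'\) of two complementary variables form a *pair*. A *branch* \(\sigma\) consists of one index from each pair, and \(\sigma(z)\) selects a smaller component of \(z\) from each pair. We put

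\[
\mathcal G=\{z\in\mathcal A: z_{\mathcal I}\ge0\},\qquad
\mathcal F_\sigma=\{z\in\mathcal G:z_\sigma=0\},\qquad
\mathcal V(J)=\{v\in\mathcal N:v_J=0\}.
\]

The feasible set is \(\mathcal F=\bigcup_\sigma\mathcal F_\sigma\), and \(J(z)=\{i\in\mathcal I:z_i=0\}\).

Section 2 states the algorithm, Section 3 analyzes it, and Section 4 contains the lower bounds.

## 2. The new trust-region SQP algorithm.

For \(\tau>0\) consider the relaxed sets

\[
\mathcal F_\sigma(\tau)=\{z\in\mathcal A:\ z_i>-\tau\ (i\in\mathcal I),\ z_i<\tau\ (i\in\sigma)\},
\qquad \mathcal F(\tau)=\bigcup_\sigma\mathcal F_\sigma(\tau).
\]

**Definition 2.1.** A point \(z\in\mathcal F(\tau)\) is *\((\tau,\epsilon)\)-M-stationary* if there is \(\pi\in\mathbb R^{\bar n}\) such that

(a) \(\|\Pi(\nabla f(z)-\pi)\|\le\epsilon\);

(b) \(\pi_i\ne0\) only if \(i\in\mathcal I\) and \(z_i<\tau\);

(c) \(\pi_i<0\) only if \(i\) belongs to a pair and \(\pi_{i'}=0\).

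It is *\((\tau,\epsilon,\eta)\)-M-stationary* if in addition

(d) \(v^T\nabla^2f(z)v\ge-\eta\|v\|^2\) for all \(v\in\mathcal V(\operatorname{supp}\pi)\).

A point \(z\in\mathcal F\) is *M-stationary* if some \(\pi\) supported in \(J(z)\) satisfies (c) and \(\Pi(\nabla f(z)-\pi)=0\). It is *strongly stationary* if moreover \(\pi_i<0\) implies \(z_{i'}>0\).

Condition (c) is the usual one: inequality multipliers are nonnegative, and the multipliers of a pair are both positive or have product zero.

Let \(\psi(t)=0\) for \(t\le0\), and \(\psi(t)=-\log(1-t)-t\) for \(0\le t<1\). Our merit function on \(\mathcal F(\tau)\) is

\[
\Phi=f+\epsilon\tau\Psi,\qquad
\Psi(z)=\sum_{i\in\mathcal I}\psi(-z_i/\tau)+\sum_{\text{pairs}}\psi\big(\min\{z_i,z_{i'}\}/\tau\big).
\]

Thus \(\Phi\ge f\), with equality on \(\mathcal F\). The weight \(\epsilon\tau\) is fixed by the tolerances, so neither a filter nor a search for a penalty parameter is needed.

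At \(z\in\mathcal F(\tau)\), with \(\sigma=\sigma(z)\), define

\[
t_i=\begin{cases}|z_i|/\tau,& i\in\sigma,\\ \max\{0,-z_i\}/\tau,& i\in\mathcal I\setminus\sigma,\\ 0,& i\notin\mathcal I,\end{cases}
\qquad S_i=\frac1{1-t_i},\qquad \gamma_i=\epsilon\,\operatorname{sign}(z_i)\,t_iS_i .\tag{2}
\]

Let \(S=\operatorname{diag}(S_i)\) and \(g=\nabla f(z)\), and let \(H\) be \(\nabla^2f(z)\) or a symmetric approximation. The subproblem is

\[
\min\ (g+\gamma)^Td+\tfrac12d^THd\quad\text{s.t.}\quad d\in\mathcal N,\ \ \|Sd\|\le\delta. \tag{QP\((z,\delta)\)}
\]

This is the classical trust-region problem. It is always feasible and can be solved to any accuracy in polynomial time [26]. By [18], a global solution \(d\) has a multiplier \(\lambda\ge0\) with

\[
\Pi(g+\gamma+Hd+\lambda S^2d)=0,\qquad H+\lambda S^2\succeq0\ \text{on }\mathcal N,\qquad \lambda(\delta-\|Sd\|)=0.\tag{3}
\]

From it we form the estimate

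\[
\pi_i=\begin{cases}-\gamma_i-\lambda S_i^2d_i,& t_i>1/3,\\ -\gamma_i,& t_i\le1/3.\end{cases}\tag{4}
\]

**Algorithm 2.2.** The trust-region iteration for fixed tolerances

**Step 0** Given \(z^0\in\mathcal F\) and \(\tau,\epsilon>0\), set \(\delta^0=\tau/10\) and \(k=0\).

**Step 1** Choose \(H^k\) and solve QP\((z^k,\delta^k)\) for \(d^k\) and \(\lambda^k\).

**Step 2** If \(\Phi(z^k+d^k)\le\Phi(z^k)-\epsilon\delta^k/16\), set \(z^{k+1}=z^k+d^k\) and \(\delta^{k+1}=\min\{2\delta^k,\tau/10\}\), increase \(k\), and go to Step 1.

**Step 3** If \(\lambda^k\delta^k\le\epsilon/3\), and \(z^k+d^k\) with the estimate (4) satisfies (a) and (d) for \(\eta=\epsilon/(2\delta^k)\), return \(z^k+d^k\). Otherwise set \(z^{k+1}=z^k\) and \(\delta^{k+1}=\delta^k/2\), increase \(k\), and go to Step 1.

If second derivatives are unavailable, the test of (d) is skipped. The results below then hold with the curvature assertions deleted.

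The complete method adds two phases. A restoration phase looks for a feasible point by reducing \(h(z)=y^Tw\) over \(\mathcal G\). A KKT point of this problem with \(h>0\) is called an *infeasible stationary point*. A rounding phase seeks a better feasible point after each call of Algorithm 2.2. For a set \(J\subseteq\mathcal I\) that meets every pair, it uses

\[
\begin{aligned}
\mathcal L(J)&=\{d\in\mathcal N:\ d_J\ge0,\ d_i=0\text{ for each pair with }i\in J,\ i'\notin J\},\\
\mathcal Q(J)&=\Big\{d\in\mathcal L(J)\cap\mathcal V(J)^\perp:\ \sum_{i\in J}d_i=1\Big\}.
\end{aligned}
\]

The polyhedron \(\mathcal Q(J)\) is bounded, since its recession directions lie in \(\mathcal V(J)\cap\mathcal V(J)^\perp\).

**Algorithm 2.3.** The trust-region SQP algorithm

**Step 0** Given \(u^0\in\mathcal G\) and \(\tau_0,\epsilon_0>0\), set \(j=0\).

**Step 1** (Restoration phase) For \(k=0,1,\dots\), test by a linear program whether \(\mathcal F_{\sigma(u^k)}\) is nonempty. If so, choose \(\hat z^0\) in it and go to Step 2. If not, let \(u^{k+1}\) be the projection of \(u^k-\nabla h(u^k)\) onto \(\mathcal G\).

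**Step 2** (Normal phase) Run Algorithm 2.2 from \(\hat z^j\) with \(\tau_j=2^{-j}\tau_0\) and \(\epsilon_j=4^{-j}\epsilon_0\). Call its output \(\zeta^j\).

**Step 3** (Rounding phase) Order \(\mathcal I\) by increasing \(\zeta^j_i\). For each initial segment \(J\) that meets every pair and has \(\{z\in\mathcal A:z_J=0\}\neq\emptyset\), form the following candidates:

- the projection \(\bar z\) of \(\zeta^j\) onto this affine set;
- if \(\mathcal Q(J)\ne\emptyset\), the points \(\bar z+2^{-a}d\) for \(a=0,\dots,j\), where \(d\) is a vertex of \(\mathcal Q(J)\) minimizing \(\nabla f(\zeta^j)^Td\).

Let \(\hat z^{j+1}\) minimize \(f\) among \(\hat z^j\) and the feasible candidates. Increase \(j\) and go to Step 2.

Step 3 solves at most \(2m+l+1\) least-squares problems and as many linear programs. Branches are never enumerated.

## 3. Global convergence.

We use the following conditions, with the same \(f_{\rm low}\) and \(\omega\) in all calls of Algorithm 2.2.

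**Assumption**

(1) All iterates satisfy \(f(z^k)\ge f_{\rm low}\).

(2) There is a nondecreasing \(\omega:[0,\infty)\to[0,\infty)\) with \(\|\nabla^2f(z^k+\alpha d^k)-H^k\|\le\omega(\|d^k\|)\) for all \(k\) and \(\alpha\in[0,1]\).

Bounded trial points and bounded \(H^k\), as in [8], give both conditions with a constant \(\omega\). For bounded trial points and exact Hessians one can take \(\omega(0+)=0\). For exact \(L\)-Lipschitz Hessians, (2) holds with \(\omega(t)=Lt\).

Let \(z\in\mathcal F\) and \(J=J(z)\). The tangent cone of \(\mathcal F\) at \(z\) is

\[
\mathcal T(J)=\{d\in\mathcal L(J): d_id_{i'}=0\text{ for each pair contained in }J\}.
\]

The point is *B-stationary* if \(\nabla f(z)^Td\ge0\) on \(\mathcal T(J)\). By Farkas' lemma, it is strongly stationary exactly when this inequality holds on \(\mathcal L(J)\).

**Definition 3.1.** The *Guignard condition* holds at \(z\in\mathcal F\) if \(\mathcal L(J(z))=\operatorname{conv}\mathcal T(J(z))\).

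MPEC-LICQ implies this condition [5]. Where it fails, separation gives a linear objective for which \(z\) is a local minimizer but is not strongly stationary.

We first explain what the output of Algorithm 2.2 means.

**Proposition 1.** *Let \(z\) be \((\tau,\epsilon,\eta)\)-M-stationary and let \(\eta'>\eta\). There are vectors \(a,c\) with \(\|a\|\le\epsilon\) and \(\|c\|_\infty\le\tau\) such that \(z\) is a strict local minimizer of*

\[
\min_{u\in\mathcal A}\ f(u)+a^Tu+\tfrac{\eta'}2\|u-z\|^2\quad\text{s.t.}\quad u_{\mathcal I}\ge c_{\mathcal I},\quad (u_i-c_i)(u_{i'}-c_{i'})=0\ \text{for each pair}.
\]

*Proof.* Put \(a=-\Pi(\nabla f(z)-\pi)\). Let \(J\) consist of \(\operatorname{supp}\pi\) and the index of a smaller component in each pair on which \(\pi\) vanishes. Set \(c_i=z_i\) on \(J\) and \(c_i=-\tau\) elsewhere. Then \(\|c\|_\infty\le\tau\) and \(z\) is feasible.

If \(\pi_i<0\), then \(i'\notin J\), so \(z_{i'}>c_{i'}\). Hence every feasible \(z+v\) near \(z\) has \(v_i=0\) where \(\pi_i<0\), and \(v_i\ge0\) where \(\pi_i>0\). The objective therefore changes by

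\[
\sum_i|\pi_i||v_i|+\tfrac12v^T(\nabla^2f(z)+\eta'I)v+o(\|v\|^2).
\]

Suppose this is nonpositive along a sequence \(0\neq v\to0\) with \(v/\|v\|\to\bar v\). Division by \(\|v\|\) gives \(\bar v\in\mathcal V(\operatorname{supp}\pi)\). Division by \(\|v\|^2\) gives \(\bar v^T\nabla^2f(z)\bar v\le-\eta'\), contrary to (d). ∎

In the next two lemmas, \(z\in\mathcal F(\tau)\), \(\sigma=\sigma(z)\), \(0<\delta\le\tau/10\), and \((d,\lambda)\) solves QP\((z,\delta)\). The vector \(g\) and the symmetric matrix \(H\) may be arbitrary. Note that \(\|d\|\le\|Sd\|\le\delta\).

**Lemma 3.2.** *We have \(z+d\in\mathcal F_\sigma(\tau)\). If \(\lambda\delta>\epsilon/3\), then*

\[
g^Td+\tfrac12d^THd+\epsilon\tau\big(\Psi(z+d)-\Psi(z)\big)\le-\tfrac5{48}\epsilon\delta.\tag{5}
\]

*Proof.* Define \(t_i(u)\) by (2), keeping \(\sigma\) fixed. Since \(|d_i|\le(1-t_i)\tau/10\),

\[
1-t_i(z+\alpha d)\ge\tfrac9{10}(1-t_i)>0\qquad(0\le\alpha\le1).\tag{6}
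\]

This proves the first claim.

Let \(\Psi_\sigma(u)=\sum_i\psi(t_i(u))\). As \(\psi\) is nondecreasing, \(\Psi\le\Psi_\sigma\), with equality at \(z\). The function \(\Psi_\sigma\) has a locally Lipschitz gradient, and \(\epsilon\tau\nabla\Psi_\sigma(z)=\gamma\). Its \(i\)th term depends only on \(u_i\) and has second derivative at most \(\tau^{-2}(1-t_i(u))^{-2}\) almost everywhere. By (6),

\[
\epsilon\tau\big(\Psi(z+d)-\Psi(z)\big)\le\gamma^Td+\frac{50\,\epsilon}{81\,\tau}\|Sd\|^2\le\gamma^Td+\frac{\epsilon\delta}{16}.
\]

If \(\lambda\delta>\epsilon/3\), then \(\|Sd\|=\delta\), and (3) gives

\[
(g+\gamma)^Td+\tfrac12d^THd=-\tfrac12d^T(H+\lambda S^2)d-\tfrac12\lambda\delta^2\le-\frac{\epsilon\delta}6.
\]

Adding the two estimates proves (5). ∎

**Lemma 3.3.** *If \(\lambda\delta\le\epsilon/3\), then \(z+d\) and the estimate (4) satisfy (b) and (c). Moreover,*

\[
\|\Pi(g+Hd-\pi)\|\le\frac\epsilon2,\qquad v^THv\ge-\frac{\epsilon}{3\delta}\|v\|^2\quad\text{for }v\in\mathcal V(\operatorname{supp}\pi).\tag{7}
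\]

*Proof.* For \(t_i>1/3\) we have \(|\lambda S_i^2d_i|\le S_i\epsilon/3<|\gamma_i|\). Hence \(\pi_i\) has the sign of \(-\gamma_i\) for every \(i\), and \(\operatorname{supp}\pi=\{i:t_i>0\}\).

If \(t_i>0\), then \(i\in\mathcal I\), and \(i\in\sigma\) or \(z_i<0\). In both cases \(z_i+d_i<\tau\), which gives (b).

If \(\pi_i<0\), then \(z_i>0\) and \(i\in\sigma\). The choice of \(\sigma\) gives \(z_{i'}\ge z_i>0\). Thus \(t_{i'}=0\) and \(\pi_{i'}=0\), which gives (c).

By (3), \(\Pi(g+Hd-\pi)=-\Pi e\), where \(e_i=\lambda S_i^2d_i\) if \(t_i\le1/3\) and \(e_i=0\) otherwise. Since \(S_i\le3/2\) on the former indices, \(\|e\|\le\frac32\lambda\delta\le\epsilon/2\). Finally, \(Sv=v\) for \(v\in\mathcal V(\operatorname{supp}\pi)\), so (3) yields \(v^THv\ge-\lambda\|v\|^2\). ∎

**Theorem 3.4.** *Let the Assumption hold, let \(\Delta\ge f(z^0)-f_{\rm low}\), and let \(\bar\delta>0\) satisfy \(\bar\delta\,\omega(\bar\delta)\le\epsilon/12\). Algorithm 2.2 solves at most*

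\[
\max\Big\{\frac{64\Delta}{\epsilon\bar\delta},\frac{320\Delta}{\epsilon\tau}\Big\}+\max\Big\{0,\log_2\frac{\tau}{5\bar\delta}\Big\}+1\tag{8}
\]

*subproblems. It returns a \((\tau,\epsilon,\eta)\)-M-stationary point with \(\eta\le\max\{\epsilon/\bar\delta,\,5\epsilon/\tau\}\). In particular:*

1. *If \(\omega(t)=Lt\), take \(\bar\delta=\sqrt{\epsilon/(12L)}\). The leading term of (8) is then at most (1), and \(\eta\le\max\{\sqrt{12L\epsilon},\,5\epsilon/\tau\}\).*
2. *If \(\omega\equiv L_1\), take \(\bar\delta=\epsilon/(12L_1)\). The leading term is then \(\max\{768L_1\Delta/\epsilon^2,\ 320\Delta/(\epsilon\tau)\}\).*

*Proof.* By Lemma 3.2, all trial points lie in \(\mathcal F(\tau)\). Consider an iteration with \(\delta=\delta^k\le\bar\delta\). Assumption (2) and Taylor's formula give

\[
f(z+d)-f(z)-g^Td-\tfrac12d^THd\le\frac{\epsilon\delta}{24},
\]
\[
\|\nabla f(z+d)-g-Hd\|\le\frac\epsilon{12},\qquad
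\|\nabla^2f(z+d)-H\|\le\frac\epsilon{12\delta}.
\]

If \(\lambda\delta>\epsilon/3\), the first estimate and (5) show that the step is accepted, because \(\frac5{48}-\frac1{24}=\frac1{16}\). If \(\lambda\delta\le\epsilon/3\), the other two estimates and (7) show that the tests of Step 3 hold. In neither case is the radius halved. Therefore

\[
\delta^k\ge\delta_{\min}:=\min\{\tau/10,\bar\delta/2\}\quad\text{for all }k.
\]

We have \(\Phi(z^0)=f(z^0)\) and \(\Phi(z^k)\ge f_{\rm low}\). So at most \(16\Delta/(\epsilon\delta_{\min})\) steps are accepted. Each at most doubles the radius. The number of halvings thus exceeds the number of accepted steps by at most \(\log_2(\tau/(10\delta_{\min}))\). Adding the final iteration gives (8).

The output satisfies (a) and (d) by Step 3, with \(\eta\le\epsilon/(2\delta_{\min})\). It satisfies (b) and (c) by Lemma 3.3. ∎

Algorithm 2.2 does not need to know \(\omega\) or \(\Delta\). When \(L\) is known, reusing the model makes the number of evaluations independent of \(\tau\).

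**Corollary 1.** *Let \(\nabla^2f\) be \(L\)-Lipschitz with \(L>0\) known, let \(z^0\in\mathcal F\), and suppose \(f\ge f(z^0)-\Delta\) on \(\mathcal F(\tau)\). Put \(R=\sqrt{\epsilon/(6L)}\). A \((\tau,\epsilon,\eta)\)-M-stationary point with \(\eta\le\sqrt{3L\epsilon/2}+5\epsilon/\tau\) can be computed with at most \(1+40\sqrt L\Delta\epsilon^{-3/2}\) evaluations of \((\nabla f,\nabla^2f)\) and at most \((1+10R/\tau)(1+16\Delta/(\epsilon R))\) subproblems.*

*Proof.* Put \(K=\lceil10R/\tau\rceil\) and \(\delta=R/K\). Work in cycles. In each cycle, replace \(f\) by its quadratic Taylor polynomial at the first point of the cycle and take \(K\) steps with radius \(\delta\). As soon as \(\lambda\delta\le\epsilon/3\), return \(z+d\). All points of a cycle lie within distance \(R\) of its first point.

By (5), a cycle that does not return decreases \(\Phi\) by at least \(\frac5{48}\epsilon R-\frac16LR^3\ge\epsilon R/16\). There are thus at most \(16\Delta/(\epsilon R)\le40\sqrt L\Delta\epsilon^{-3/2}\) such cycles.

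At the returned point, the gradient of the polynomial is in error by at most \(LR^2/2=\epsilon/12\). Its Hessian is in error by at most \(LR\le\epsilon/(6\delta)\). Lemma 3.3 gives (a)–(d) with \(\eta=\epsilon/(2\delta)\le\epsilon/(2R)+5\epsilon/\tau\). ∎

**Lemma 3.5.** *If the restoration phase does not terminate, every accumulation point of \(\{u^k\}\) is an infeasible stationary point.*

*Proof.* Since \(\nabla h\) is 1-Lipschitz, the projection inequality gives \(h(u^{k+1})\le h(u^k)-\frac12\|u^{k+1}-u^k\|^2\). As \(h\ge0\) on \(\mathcal G\), the steps tend to zero. Each accumulation point \(u^*\) is therefore a fixed point of the iteration, that is, a KKT point. If \(h(u^*)=0\), then \(\sigma(u^k)\subseteq J(u^*)\) for \(u^k\) near \(u^*\). In that case \(u^*\in\mathcal F_{\sigma(u^k)}\), and the phase would have terminated. ∎

**Lemma 3.6.** *If the Guignard condition holds at \(z\in\mathcal F\) and \(J=J(z)\), then every vertex of \(\mathcal Q(J)\) lies in \(\mathcal T(J)\).*

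*Proof.* Write the vertex \(d\) as a sum of elements of \(\mathcal T(J)\). Since \(\mathcal T(J)+\mathcal V(J)=\mathcal T(J)\), we may project the summands onto \(\mathcal V(J)^\perp\). Each nonzero summand is then a positive multiple of a point of \(\mathcal Q(J)\cap\mathcal T(J)\), and the factors sum to one. Being a vertex, \(d\) equals one of these points. ∎

**Theorem 3.7.** *Under the Assumption, Algorithm 2.3 has one of two outcomes.*

*(I) The restoration phase does not terminate. Then \(u^0\) is infeasible, and every accumulation point of \(\{u^k\}\) is an infeasible stationary point.*

*(II) The restoration phase terminates, and the following statements hold with \(\Delta=f(\hat z^0)-f_{\rm low}\).*

1. *Each call of Algorithm 2.2 terminates within the bound (8). If \(\omega(t)=Lt\), then \(\zeta^j\) is \((\tau_j,\epsilon_j,O(\sqrt{\epsilon_j}))\)-M-stationary and is reached after \(O(\epsilon_j^{-3/2})\) trust-region subproblems in total. The constants depend only on \(L,\Delta,\tau_0,\epsilon_0\).*
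2. *Every accumulation point \(z^*\) of \(\{\zeta^j\}\) is feasible and M-stationary.*
3. *If \(\omega(0+)=0\), then \(z^*\) satisfies the weak second-order condition \(\nabla^2f(z^*)\succeq0\) on \(\mathcal V(J(z^*))\).*
4. *If the Guignard condition holds at \(z^*\), then \(z^*\) is strongly stationary.*

*Proof.* A feasible \(u^0\) passes the first test of Step 1, so (I) follows from Lemma 3.5. We prove (II).

(1) The values \(f(\hat z^j)\) do not increase, so Theorem 3.4 applies to each call with the same \(\Delta\). For \(\omega(t)=Lt\), the leading term of (8) is proportional to \(8^j\), and the other terms do not depend on \(j\). Summation gives the claim.

(2) Pass to a subsequence with \(\zeta^j\to z^*\) on which the multipliers \(\pi^j\) have a constant sign pattern. Clearly \(z^*\in\mathcal F\). Put \(J=J(z^*)\). By (b), \(\operatorname{supp}\pi^j\subseteq J\).

Let \(\mathcal K\) be the closure of the set of vectors with this sign pattern. Its elements are supported in \(J\) and satisfy (c). The cone \(\Pi\mathcal K\) is polyhedral and hence closed. By (a), \(\Pi\nabla f(z^*)\in\Pi\mathcal K\), so \(z^*\) is M-stationary.

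(3) Fix \(c>0\). For large \(j\), the value \(\bar\delta=\epsilon_j/c\) is admissible in Theorem 3.4. Hence (d) holds at \(\zeta^j\) with \(\eta\le\max\{c,5\epsilon_j/\tau_j\}\). Since \(\mathcal V(J)\subseteq\mathcal V(\operatorname{supp}\pi^j)\), the claim follows by letting \(j\to\infty\) and then \(c\to0\).

(4) Let \(\hat f=\lim f(\hat z^j)\). The point \(\zeta^j\) lies within \(\tau_j/10\) of an iterate \(z^k\) with \(f(z^k)\le\Phi(z^k)\le f(\hat z^j)\). Consequently

\[
f(z^*)\le\hat f\le f(u)\quad\text{for every feasible candidate }u\text{ of Step 3}.\tag{9}
\]

Suppose \(z^*\) is not strongly stationary. By (2), \(\nabla f(z^*)\) is orthogonal to \(\mathcal V(J)\). Hence \(\mathcal Q(J)\) is nonempty and \(\nabla f(z^*)^Td\) has a negative minimum over it.

For large \(j\) in the subsequence, \(J\) is an initial segment in Step 3, and the corresponding projections \(\bar z^j\) tend to \(z^*\). Along a further subsequence the selected vertex is a fixed \(d\). By continuity \(\nabla f(z^*)^Td<0\), and by Lemma 3.6, \(d\in\mathcal T(J)\).

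Choose \(a\) so large that \(u=z^*+2^{-a}d\) has \(f(u)<f(z^*)\) and \(u_i>0\) on \(\mathcal I\setminus J\). For large \(j\) the candidates \(\bar z^j+2^{-a}d\) are feasible, and they tend to \(u\). This contradicts (9). ∎

**Remark 1.** The sampling idea of [10, 20] can be added without affecting Theorem 3.7. In Step 3, draw a branch \(\sigma_j\) uniformly and independently. If \(\mathcal F_{\sigma_j}\ne\emptyset\), include as candidates the projections of \(\zeta^j-2^{-a}\nabla f(\zeta^j)\) onto it, for \(a=0,\dots,j\). Then almost surely all accumulation points are B-stationary.

Indeed, apply the conditional Borel–Cantelli lemma to the visits of \(\zeta^j\) to each rational ball. Almost surely, for every accumulation point \(z^*\) and every \(\sigma\), some subsequence has \(\zeta^j\to z^*\) and \(\sigma_j=\sigma\). If \(z^*\in\mathcal F_\sigma\) were not stationary on \(\mathcal F_\sigma\), a short projected gradient step would decrease \(f\), and continuity would contradict (9).

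## 4. Sharpness results.

We first recall why MPEC-MFCQ cannot replace the Guignard condition. The example is that of Scheel and Scholtes [22].

**Example 1.** Minimize \(x_1-x_2+y\) subject to \(x_2\le4x_1\), \(x_2\le4y\), \(w=x_1\) and \(0\le w\perp y\ge0\). On either branch the equations are independent. Decreasing \(x_2\) while increasing the free member of the pair makes all inequalities strict. So MPEC-MFCQ in the sense of [8] holds everywhere.

The feasible set is a cone on which \(f>0\) away from the origin, so only the origin can be stationary. There the direction \((x_1,x_2,y,w)=(1,4,1,1)\) belongs to \(\mathcal L(J(0))\) and has slope \(-2\). Hence no point is strongly stationary.

Next we consider the two terms of (1). Carmon et al. [2] prove that, in sufficiently high dimension, every derivative-based algorithm needs \(\Omega(\sqrt L\Delta\epsilon^{-3/2})\) evaluations to reach \(\|\nabla f\|\le\epsilon\) for some \(f\) with \(L\)-Lipschitz Hessian and \(f(0)-\inf f\le\Delta\). This is the case of (P) with \(f=f(x)\) and the sole constraints \(w=y\), \(0\le w\perp y\ge0\). Thus the first term of (1), and the evaluation bound of Corollary 1, have optimal order.

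For the second term, call a sequence *branch-following* if each point after the first shares a set \(\mathcal F_\sigma(\tau)\) with an earlier point. This covers the trial points of Algorithm 2.2. It also covers methods that minimize globally over a branch containing the current point.

**Proposition 2.** *For all \(m\ge1\) and \(\tau,\epsilon>0\), there are a problem (P) with linear \(f\) and a point \(z^0\in\mathcal F\) with \(f(z^0)-\inf_{\mathcal F(\tau)}f\le6\epsilon\tau(m+1)\) such that every branch-following sequence from \(z^0\) needs at least \(m+1\) steps to reach a \((\tau,\epsilon)\)-M-stationary point.*

*Proof.* Take \(n=l=1\), and write \(y_0=x\) and \(w_{m+1}=s\). Let

\[
f=-2\epsilon\sum_{i=0}^my_i,\qquad w_i=2\tau-y_{i-1}\quad(i=1,\dots,m+1),
\]

and start with all \(y_i=0\). On \(\mathcal F(\tau)\) we have \(y_i<3\tau\), which gives the bound on \(f\).

If \(y_i<\tau\) and \(i<m\), then \(w_{i+1}>\tau\), so every relaxed branch containing the point imposes \(y_{i+1}<\tau\). By induction, the point reached in step \(k\) has \(y_i<\tau\) for all \(i\ge k\).

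At a \((\tau,\epsilon)\)-M-stationary point, test (a) with the direction that raises \(y_{i-1}\) and lowers \(w_i\) by one. This gives \(\pi_{w_i}-\pi_{y_{i-1}}\ge(2-\sqrt2)\epsilon>0\). Now \(\pi_{y_0}=0\), and by (c), \(\pi_{w_i}>0\) implies \(\pi_{y_i}\ge0\). Induction gives \(\pi_{w_{m+1}}>0\). By (b), \(y_m>\tau\), so \(k\ge m+1\). ∎

Finally we remove the restriction on the method, at the price of a conditional conclusion. An instance of *local search* [13] consists of Boolean circuits \(\mathsf S:\{0,1\}^\nu\to\{0,1\}^\nu\) and \(\mathsf V:\{0,1\}^\nu\to\{0,\dots,T\}\), with \(T\ge1\) and total encoding length \(\Lambda\). A solution is a state \(a\) with \(\mathsf V(\mathsf S(a))\le\mathsf V(a)\). Iterating \(\mathsf S\) takes time \(T\operatorname{poly}(\Lambda)\). We know of no algorithm with time \(T^c\operatorname{poly}(\Lambda)\) for any \(c<1\).

Encoding discrete search in continuous problems is an established technique, see [4]. The folding used below is also standard, see [23]. What matters here is that the reduction is linear in \(T\).

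**Theorem 4.1.** *Given an instance of local search, one can in polynomial time either solve it or construct a rational problem (P) with linear \(f\), a point \(z^0\in\mathcal F\), and tolerances \(\tau,\epsilon\) with the following properties.*

1. *The number \(\Delta=f(z^0)-\inf_{\mathcal F(\tau)}f\) satisfies \(\Delta/(\epsilon\tau)\le T\operatorname{poly}(\Lambda)\).*
2. *A solution can be read off in polynomial time from any \((\tau,\epsilon)\)-M-stationary point.*

*Hence an algorithm that finds such points in time \((1+\Delta/(\epsilon\tau))^c\) times a polynomial in the input length, with \(0\le c<1\), would solve local search in time \(T^c\operatorname{poly}(\Lambda)\).*

*Proof.* **Part A: a stream of bits.** Group the steps \(k\in\mathbb Z\) into rounds of \(\kappa=\operatorname{poly}(\Lambda)\) steps, round \(\rho\) being \(\rho\kappa\le k<(\rho+1)\kappa\). Each step produces one bit. Round \(\rho\) produces, in this order:

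- the truth values of "\(\rho\equiv i\pmod\mu\)" for \(0\le i<\mu\) and the first \(\lceil\log_2(T+4)\rceil\) primes \(\mu\);
- a state \(a^\rho\), copied from the bits of the previous round that hold \(\mathsf S(a^{\rho-1})\);
- the gate values of a fixed circuit of fan-in two, which recovers \(\rho\in\{0,\dots,T+3\}\) from its residues and computes \(\mathsf S(a^\rho)\) and the truth value of \(\mathsf V(a^\rho)\ge\rho\);
- a last bit, required both to be true and to equal that truth value.

Express the rule for bit \(k\) by a set \(\Gamma_k\) of \(O(1)\) clauses, each with at most three literals on distinct bits in \((k-2\kappa,k]\). Store bit \(k\) in cell \(k\bmod4\kappa\). As a set of clauses on cells, \(\Gamma_k\) repeats with period \(4\kappa\), or \(4\kappa\mu\) for a residue bit. The clauses therefore form polynomially many *families*. Each family consists of one clause \(\mathcal C\) and a progression of steps \(k_0+P\mathbb Z\) with \(P\ge4\kappa\).

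**Part B: the program.** Let \(x=(x_0,u)\), where \(x_0\) is a clock and \(u\in\mathbb R^{4\kappa}\) holds the cells. True and false are represented by \(1\) and \(-1\), so a literal is a function \(\ell(u)=\pm u_i\). For each cell \(i\) and each family, put

\[
\begin{aligned}
\alpha_i(x_0)&=\big(4-\operatorname{dist}(x_0,\,8i+4+32\kappa\mathbb Z)\big)_+,\\
\beta(x_0)&=\operatorname{dist}\big(x_0,\,[8k_0+4,\,8k_0+16\kappa]+8P\mathbb Z\big)\\
&=\big(\operatorname{dist}(x_0,\,8k_0+8\kappa+2+8P\mathbb Z)-8\kappa+2\big)_+,
\end{aligned}
\]

where \(\xi_+=(\xi+|\xi|)/2\). Minimize \(f=-x_0\) subject to

\[
24\kappa\le x_0\le8\kappa(T+3),\qquad -1.05\le u_i\le1.05,\tag{10}
\]
\[
|u_i|+\alpha_i(x_0)\ge0.95\quad\text{for each cell},\tag{11}
\]
\[
\sum_{\ell\in\mathcal C}(1+\ell(u))+10\beta(x_0)\ge1.5\quad\text{for each family}.\tag{12}
\]

On the range of \(x_0\), enlarged by one, each function \(\operatorname{dist}(x_0,c_0+P_0\mathbb Z)\) is a chain of polynomially many absolute values. To see this, shift \(x_0-c_0\) by a fixed multiple of \(P_0\) to get \(\xi_0\in[0,2^KP_0]\). Put \(\xi_a=|\xi_{a-1}-2^{K-a}P_0|\) for \(a=1,\dots,K\). The distance equals \(P_0/2-|\xi_K-P_0/2|\). Every argument in this chain is congruent to \(\pm(x_0-c_0)\) modulo \(P_0/2\).

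Replace each absolute value \(|\xi|\) by \(y_a+w_a\), using a new pair with \(w_a=y_a-\xi\). Successive substitution gives a problem of the form (P) and of polynomial size. Set \(\tau=10^{-4}/m\) and \(\epsilon=1/(300\bar n)\).

Run rounds \(0,1,2\) from \(a^0=0\). If the rule for a last bit fails, we have found a solution. Otherwise store these bits, fill the other cells with \(1\), and take \(x_0=24\kappa\). Families with a step in \([\kappa,3\kappa)\) have true clauses, and the others have \(\beta\ge4\). This gives \(z^0\in\mathcal F\) with \(\Delta\le8\kappa T+1\), which proves property 1.

**Part C: reading the state.** Let \(z\) be \((\tau,\epsilon)\)-M-stationary with multiplier \(\pi\). For each pair, \(y_a+w_a\) differs from \(|y_a-w_a|\) by less than \(2\tau\). These errors add along a chain. So all arguments, and all of \(|u_i|,\alpha_i,\beta\), are represented within \(2\cdot10^{-4}\). Hence (10)–(12) hold at \((x_0,u)\) up to \(0.01\). An inequality with nonzero multiplier is tight up to \(0.01\); call such an inequality *binding*.

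Write \(x_0=8k+\theta\) with \(0\le\theta<8\), and let \(i_0=k\bmod4\kappa\). Then \(\alpha_{i_0}=\min\{\theta,8-\theta\}\). For \(i\ne i_0\) we have \(\alpha_i=0\), so \(0.94\le|u_i|\le1.06\).

Put \(e_i=\operatorname{sign}u_i\) if \(|u_i|\ge2\tau\). Otherwise consider the pair representing \(|u_i|\). Put \(e_i=1\) if its \(y\)-multiplier is nonnegative, and \(e_i=-1\) if not. In the latter case its \(w\)-multiplier is zero by (c).

Every clause with \(\beta(x_0)=0\) is true at \(e\), since otherwise the sum in (12) would be at most \(0.12+1+2\tau\). This applies to all \(\Gamma_j\) with \(k-2\kappa<j<k\), and these clauses do not involve cell \(i_0\).

Let \(\rho\) be the round of \(k\), so that \(2\le\rho\le T+3\). All rules of round \(\rho-1\) hold at \(e\). Its state \(a^{\rho-1}\), which is given by signs of components of \(u\), thus satisfies \(\rho-1\le\mathsf V(a^{\rho-1})\le T\). In particular, the upper bound on \(x_0\) is not binding.

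We claim that \(a^{\rho-1}\) is a solution. Suppose not. Then \(\mathsf V(\mathsf S(a^{\rho-1}))\ge\rho\). Hence some value of cell \(i_0\), with the other cells given by \(e\), satisfies \(\Gamma_k\), even if \(k\) is the last step of its round. Let \(\bar u=e\), except that \(\bar u_{i_0}\) takes this value when \(1\le\theta\le7\).

**Part D: a descent direction.** Set \(dx_0=1\) and \(du=40(\bar u-u)\). We extend these to \(d\in\mathcal N\) pair by pair. Given the increment \(d\xi\) of the argument \(\xi=y_a-w_a\), take \((dy_a,dw_a)=(d\xi,0)\) or \((0,-d\xi)\) by the first applicable rule below.

- If \(\xi\ge2\tau\), move \(y_a\). If \(\xi\le-2\tau\), move \(w_a\). By (b), the variable moved has multiplier zero.
- If the pair represents \(|u_i|\) and \(|u_i|<2\tau\), then \(du_i\) has the sign \(e_i\). Increase \(y_a\) if \(e_i=1\), and \(w_a\) if \(e_i=-1\).
- Otherwise, move a variable with multiplier zero. If there is none, both multipliers are positive by (c), and we take the nonnegative increment.

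Each pair then contributes a nonnegative amount to \(\pi^Td\). The increment of the expression representing \(|u_i|\) is \(e_i\,du_i\). Those of the expressions representing \(\alpha_i\) and \(\beta\) have modulus at most one.

We show that no binding slack decreases. This is clear for (10). If (11) is binding, then \(|u_i|\le0.96\) and \(\alpha_i<1\). So \(\bar u_i=e_i\), and the slack has increment at least \(40\cdot0.04-1>0\).

Let (12) be binding. If its clause is true at \(\bar u\), the slack has increment at least \(40(2-1.51)-10>0\). Suppose the clause is false at \(\bar u\). The sum in (12) is at least \(-0.18\), so \(\beta<0.17\). The family therefore contains a step \(j\) with \(k-2\kappa\le j\le k\).

Part C excludes \(k-2\kappa<j<k\). If \(j=k\), then \(\theta>3\). For \(\theta\le7\) the clause is true by the choice of \(\bar u\), and for \(\theta>7\) it is true because \(\beta=0\). Hence \(j=k-2\kappa\) and \(\beta=\theta\).

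The clause then avoids cell \(i_0\), so its sum is at most \(0.18\) and \(\theta\ge0.13\). The last argument in the chain for \(\beta\) is \(\theta\). By the congruence in Part B, the others have modulus at least \(8\kappa-2\). The first rule above therefore applies along the whole chain, with the correct signs, and the increment of \(\beta\) is \(\beta'(x_0)=1\). The slack has increment at least \(10-3\cdot40\cdot0.06>0\).

Thus \(\pi^Td\ge0\). Every component of \(d\) has modulus below \(300\), so \(\epsilon\|d\|<1\). Condition (a) now gives

\[
-1=\nabla f^Td\ge\pi^Td-\epsilon\|d\|>-1.
\]

This contradiction proves property 2. ∎
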